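# Security Index from Noisy Input/Output Data: Limits, Sample Complexity, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security index $\delta(i)$ counts the actuators and sensors needed for a perfectly undetectable attack through component $i$. We determine what noisy data from an unknown linear system can certify about this index, and how many samples are needed. Using a recorded Gaussian dither, we construct a lower confidence bound that is valid for every sample size, system order, feedback law, and disturbance independent of the dither. For Gaussian noise in a stable linear loop, the bound eventually reaches $\min\{\delta(i),1+\min_j\delta(j)\}$, and no method can certify more. In that setting, as the error probability $\alpha$ tends to zero, the optimal sample size is $(1+o(1))\log(1/\alpha)/J$, where $J$ is given by a Riccati inequality with a constraint on its positive eigenvalues. Our bound attains this size without knowing the order or the noise model. In the same setting, the full index can be recovered against amplitude-limited attacks.

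**Keywords:** Security index, data-driven method, noisy data, sample complexity, linear systems

## 1. Introduction

An operator with a limited protection budget needs to know which actuators and sensors are most exposed. The *security index* measures this by the number of components that an undetectable attack requires. It originates in power system state estimation (Sandberg et al., 2010). Milošević et al. (2020) and Gracy et al. (2021) developed it for perfectly undetectable attacks on dynamical systems.

Shinohara et al. (2025) computed the index from noise-free input/output data (I/O data), given persistent excitation and a bound on the order. They left noise and finite-sample effects open. Noise changes the problem substantially, because the index is defined by exact rank conditions and can jump under arbitrarily small changes of the system. We therefore ask: *Which statements about the security index can noisy data certify, and how much data does it take?*

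Our contributions are the following.

1. We define a lower confidence bound on $\delta(i)$ that needs only a recorded Gaussian dither, independent of the initial state and the disturbances. Under Gaussian noise, no experiment certifies a lower bound above $\min\{\delta(i),1+\min_j\delta(j)\}$. Thus at most two risk levels can be certified (Theorem 1).
2. For Gaussian noise in a stable linear loop, we find the asymptotic sample complexity as $\alpha\to0$, including its constant, and our bound attains it. If the loop has $n$ states, it does not help to know that the noise is Gaussian and the order at most $2n+1$ (Theorem 6, the main result).
3. For stable Gaussian plants under an input power budget, linear experiments with Gaussian dither approach the best rate of any adaptive experiment when the order is unknown (Theorem 7).
4. In the setting of item 2, an amplitude limit on the attacker restores the full ranking of the components (Theorem 8). We also give a test with one eigenvalue computation per attack set (Proposition 9).

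Milošević et al. (2020) already noted that the index is fragile. Al Eryani (2026) observed numerically that rank-based attack budgets do not survive identification. Donoho (1988) linked semicontinuity to one-sided inference. Finite-sample confidence regions under weak assumptions appear in Campi et al. (2009) and Szentpéteri and Csáji (2023). Chatzikiriakos et al. (2025) obtain sample complexities, up to constants, for finite sets of linear systems.

Our test combines the residual test of Anderson and Rubin (1949) with betting on a randomized input, as in Grünwald et al. (2023). Our lower bounds use the change of measure of Chernoff (1959). The main new step is to find the statistically closest vulnerable system among systems of all orders (Proposition 4).

Section 2 sets up the problem, Section 3 contains the results, and Section 4 concludes.

**Notation.** We write $v^{[a,b]}\triangleq\mathrm{col}(v(a),\dots,v(b))$, and $\mathcal H_L(\cdot)$ for a Hankel matrix of depth $L$. Signals on $\mathbb Z^+$ are identified with power series in the delay operator $q$. A rational matrix is *stable* if it has no pole in $|q|\le1$. Index sets used as subscripts select rows or columns. Mutual information is $\mathsf I(\cdot\,;\cdot)$, and $E_{ij}$ is a matrix unit. We set $\min\emptyset=\inf\emptyset=+\infty$.

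## 2. Problem Formulation

### 2.1 System Model and Data Representation

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w_x(k),\qquad y(k)=Cx(k)+w_y(k),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Its transfer matrix is $G(q)=\sum_{t\ge1}G_tq^t$, where $G_t=CA^{t-1}B$.

**Assumption 1.** The order and the matrices are unknown. The input is
$$u(k)=\varphi_k(u^{[0,k-1]},y^{[0,k]})+\Sigma d(k),$$
where $\varphi_k$ is measurable and $\Sigma$ is invertible. The dither $d(k)\sim\mathcal N(0,I_m)$ is i.i.d. and independent of $(x(0),w_x,w_y)$. At time $N$, the operator has $u^{[0,N-1]}$, $d^{[0,N-1]}$ and $y^{[0,N]}$.

Our certificates are valid under Assumption 1 alone. The next two assumptions are used to establish their limits and their speed.

**Assumption 2 (Gaussian plant).** We have $x(0)=0$, $w_x=Ke$ and $w_y=e$, where $e(k)\sim\mathcal N(0,R)$ is i.i.d. and $R\succ0$.

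This is the usual innovation form. Here $x$ and $e$ are causal functions of the data, since $x(k+1)=(A-KC)x(k)+Bu(k)+Ky(k)$.

**Assumption 3 (stable linear loop).** The input is $u(k)=Fx(k)+F_0e(k)+\Sigma d(k)$, and both $A+BF$ and $A-KC$ are Schur stable.

The realization need not be minimal, so $n$ includes any controller states. The matrix $A$ may be unstable.

### 2.2 Attack Model

The adversary adds signals to actuators and sensors, except for the last $\nu$ sensors, which are protected. The attackable components $\mathcal I\triangleq\{1,\dots,m+p-\nu\}$ index the entries of $\zeta\triangleq\mathrm{col}(u,y)$.

A *rest trajectory* is a signal $\zeta^a=\mathrm{col}(u^a,y^a)$ with $y^a=Gu^a$. A nonzero attack is *perfectly undetectable* if it leaves the received output unchanged. This happens exactly when it adds $u^a$ to the input and $-y^a$ to the output for some rest trajectory. We therefore identify these attacks with nonzero rest trajectories supported in $\mathcal I$.

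A set $\Gamma\subseteq\mathcal I$ is *vulnerable* if it contains the support of such an attack, and *secure* otherwise. Let $\Gamma_u$ and $\Gamma_y$ be its actuators and sensors. Let $\bar\Gamma_u$ and $\bar\Gamma_y$ be all remaining actuators and sensors, including the protected ones. Then $\Gamma$ is secure if and only if the columns of $G_{\bar\Gamma_y,\Gamma_u}$ are independent over $\mathbb R(q)$.

### 2.3 Model-Based Security Index

The index of $i\in\mathcal I$ is
$$\text{(P0):}\qquad\delta(i)\triangleq\min\{\|\zeta^a\|_0:\ \zeta^a\text{ is a perfectly undetectable attack},\ \zeta^a_i\not\equiv0\},$$
where $\|\cdot\|_0$ counts the components that are not identically zero. With $\delta_{\min}\triangleq\min_j\delta(j)$, define also
$$\underline\delta(i)\triangleq\min\{|\Gamma|:\ i\in\Gamma,\ \Gamma\text{ vulnerable}\}=\min\{\delta(i),\delta_{\min}+1\}.\tag{2}$$
The equality holds because an attack supported in $\Gamma$ either uses $i$ or is supported in $\Gamma\setminus\{i\}$.

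An *experiment* chooses each input from the available data and the operator's random numbers. It is held fixed when plants are compared. A *rule* for a claim is a stopping time $\tau$ at which the claim is announced. The rule is *$\alpha$-sound* on a class of plants, for $\alpha\in(0,1)$, if $\mathbb P(\tau<\infty)\le\alpha$ for every plant in the class that violates the claim. Our classes include unstable plants.

## 3. Certified Security Index

### 3.1 Definition

For $L\ge1$ and $M\triangleq N-2L+1\ge1$, split the data into past and future halves:
$$\begin{bmatrix}U^{\mathsf p}\\U^{\mathsf f}\end{bmatrix}\triangleq\mathcal H_{2L}(u^{[0,N-1]}),\qquad\begin{bmatrix}Y^{\mathsf p}\\Y^{\mathsf f}\end{bmatrix}\triangleq\mathcal H_{2L}(y^{[1,N]}),\qquad D\triangleq[d(L)\ \cdots\ d(N-L)].$$
For candidate Markov parameters $\theta=(\theta_1,\dots,\theta_L)$, let $T_\theta$ be the block lower triangular Toeplitz matrix with first block column $\mathrm{col}(\theta_1,\dots,\theta_L)$. We use the subscript $G$ for the true parameters. Put
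$$\Omega_\theta\triangleq(I+T_\theta T_\theta^\top)^{-1/2}[-T_\theta\ \ I],\qquad Z_\theta\triangleq\mathrm{col}\Big(U^{\mathsf p},Y^{\mathsf p},\Omega_\theta\begin{bmatrix}U^{\mathsf f}\\Y^{\mathsf f}\end{bmatrix}\Big).$$
The rows of $\Omega_\theta$ are orthonormal. Denote the columns of $Z_\theta$ by $z_\theta(k)$, $k=L,\dots,N-L$.

If $\theta$ is correct, $z_\theta(k)$ cannot predict $d(k)$. We measure the evidence against $\theta$ by
$$\mathcal E_{N,L}(\theta)\triangleq\frac{\kappa_M\exp(\|D\|_F^2/2)}{\det(I+Z_\theta Z_\theta^\top)^{m/2}\,\det(\hat\Lambda_\theta)^{(M+m)/2}},\tag{3}$$
where
$$\hat\Lambda_\theta\triangleq I+D(I+Z_\theta^\top Z_\theta)^{-1}D^\top,\qquad\kappa_M\triangleq\prod_{j=1}^m\frac{2^{M/2}\,\mathrm{Ga}((M+j)/2)}{\mathrm{Ga}(j/2)},$$
and $\mathrm{Ga}$ is Euler's gamma function.

Let $\Theta_L(\Gamma)$ contain those $\theta$ for which there is an input $v^{[0,L-1]}$ supported in $\Gamma_u$, with $v(0)\ne0$, such that $T_\theta v^{[0,L-1]}$ is supported in $\Gamma_y$. If $\Gamma$ is vulnerable, the true parameters lie in $\Theta_L(\Gamma)$, because an attack can be shifted to start at time zero.

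We call $\Gamma$ *certified* from the first time $N$ at which
$$\inf_{\theta\in\Theta_L(\Gamma)}\mathcal E_{N,L}(\theta)\ge\frac{L(L+1)}{\alpha}\quad\text{for some }L\le N/2.\tag{4}$$
The certified security index is
$$\text{(P1):}\qquad\rho_N(i)\triangleq\min\{|\Gamma|:\ i\in\Gamma\subseteq\mathcal I,\ \Gamma\text{ is not certified at time }N\}.$$

### 3.2 Soundness and Limits of Certification

We use Ville's inequality: a nonnegative martingale that starts at 1 ever reaches $1/\alpha$ with probability at most $\alpha$ (Ville, 1939).

**Theorem 1.** *(a) Under Assumption 1, with probability at least $1-\alpha$, we have $\rho_N(i)\le\underline\delta(i)\le\delta(i)$ for all $N$ and $i$.*

*Under Assumption 2, the following hold for every experiment.*

*(b) Let $s\ge\underline\delta(i)$. A rule for "$\delta(i)>s$" that is $\alpha$-sound on Gaussian plants of order at most $n+1$ stops with probability at most $\alpha$. If $B$ has full column rank, order $n$ suffices.*

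*(c) Let $s\le p$. A rule for "$\delta(i)\le s$" that is $\alpha$-sound on Gaussian plants of order at most $n+m$ stops with probability at most $\alpha$.*

**Proof.** (a) Let $\mathcal F_k$ be generated by $x(0)$, the entire sequences $w_x,w_y$, and $d^{[0,k-1]}$. The vector $y^{[k+1,k+L]}-T_Gu^{[k,k+L-1]}$ depends only on $x(k)$, $w_x$ and $w_y$. Hence $z_G(k)$ is $\mathcal F_k$-measurable, while $d(k)$ is independent of $\mathcal F_k$.

Write $\phi_\Lambda$ for the density of $\mathcal N(0,\Lambda)$. For every matrix $\Psi$ and every $\Lambda\succ0$, the product
$$\prod_{k=L}^{N-L}\frac{\phi_\Lambda(d(k)-\Psi z_G(k))}{\phi_I(d(k))}$$
is a nonnegative martingale with initial value 1. Average it over an inverse Wishart $\Lambda$ with scale $I$ and $m$ degrees of freedom and, given $\Lambda$, over independent $\mathcal N(0,\Lambda)$ columns of $\Psi$. This conjugate integral is (3).

By Ville's inequality and $\sum_L1/(L(L+1))=1$, with probability at least $1-\alpha$,
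$$\mathcal E_{N,L}(G_1,\dots,G_L)<L(L+1)/\alpha\quad\text{for all }N,L.\tag{5}$$
On this event no vulnerable set is certified.

(b) If $\delta(i)\le s$, soundness applies directly. Otherwise there is an attack with at most $s-1$ components that avoids $i$. Choose $j$ with $u^a_j\not\equiv0$, and perturb the plant with $\lambda\ne0$.

- If $i$ is an actuator, replace $B$ by $B(I-\lambda E_{ij})$. The input $(I+\lambda E_{ij})u^a$ then produces $y^a$.
- If $i$ is a sensor, add $\lambda u_j(k-1)$ to its reading, which needs one more state. If $B$ has full column rank, some state $x_l$ is nonzero during the attack, and we can add $\lambda x_l(k)$ instead.

Every perturbed plant has $\delta(i)\le s$, so it satisfies $\mathbb P_\lambda(\tau\le N)\le\alpha$. For fixed $N$, its likelihood ratio to the true plant has mean 1 and tends pointwise to 1 as $\lambda\to0$. Scheffé's lemma gives $\mathbb P(\tau\le N)\le\alpha$. Now let $N\to\infty$.

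(c) Add $\lambda\Delta u(k-1)$ to the output, where all minors of $\Delta$ are nonzero. Each minor of $G+\lambda q\Delta$ is a polynomial in $\lambda$ with nonzero leading coefficient, so it is nonzero for small $\lambda\ne0$. If $|\Gamma|\le p$, then $|\bar\Gamma_y|\ge|\Gamma_u|$, and $\Gamma$ is secure for the perturbed plant. Conclude as in (b). ∎

Thus the most exposed component limits what can be certified about every other one. If $\delta_{\min}=2$ and $\delta(i)=100$, no amount of noisy data certifies $\delta(i)\ge4$.

### 3.3 Sample Complexity

Assumptions 1–3 hold throughout this subsection. Fix $\Gamma$ with $\Gamma_u\ne\emptyset$.

Given $P\succeq0$ and $\tilde C\in\mathbb R^{p\times n}$, take independent $x\sim\mathcal N(0,P)$, $e\sim\mathcal N(0,R)$ and $d\sim\mathcal N(0,I)$. With $u=Fx+F_0e+\Sigma d$, define the Riccati map
$$\mathrm{Ric}(P,\tilde C)\triangleq\mathrm{Cov}\big(Ax+Bu+Ke\ \big|\ \tilde Cx+e,\ u_{\bar\Gamma_u}\big).\tag{6}$$
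The *certification rate* of $\Gamma$ is
$$\begin{aligned}\text{(P2):}\quad J(\Gamma)\triangleq\inf_{P\succeq0,\ \tilde C}\ &\tfrac12\log\det\big(I+R^{-1}\tilde CP\tilde C^\top\big)\\ \text{s.t. }\ &\tilde C_{\bar\Gamma_y}=C_{\bar\Gamma_y},\\ &\mathrm{Ric}(P,\tilde C)-P\text{ has fewer than }|\Gamma_u|\text{ positive eigenvalues.}\end{aligned}$$
Each attacked sensor frees one row of $C$, and each additional attacked actuator permits one more positive eigenvalue. The pair $(\bar P,C)$ is feasible, where $\bar P$ is the stationary covariance of the state. For $\Gamma_u=\emptyset$, we set $J(\Gamma)=+\infty$.

We will show that $J(\Gamma)$ is both the divergence rate to the closest vulnerable plant and the best growth rate of the evidence in (4).

A *residual filter* is a system
$$\xi(k+1)=A'\xi(k)+B'\zeta(k),\qquad\varepsilon(k)=y(k)-C'\xi(k),\qquad\xi(0)=0.$$
We write $\varepsilon=\Phi\zeta$, where $\Phi=[\Phi_u\ \Phi_y]$ and $\Phi(0)=[0\ \ I]$. Declaring $\varepsilon$ to be white Gaussian noise defines a Gaussian plant of the same order, whose rest trajectories solve $\Phi\zeta^a=0$.

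For stable $\Phi$, let $S(\Phi)\succeq R$ be the stationary covariance of $\varepsilon$ in the true loop, and put $c(\Phi)\triangleq\frac12\log\det(R^{-1}S(\Phi))$. The next lemma realizes a prescribed error covariance by a virtual sensor, an idea also used in sequential rate distortion (Tanaka et al., 2017).

**Lemma 2.** *Let $(P,\tilde C)$ be feasible in (P2), with cost $c$.*

*(a) There is a stable residual filter $\Phi$ of order $2n$, with $c(\Phi)\le c$, for whose plant $\Gamma$ is vulnerable.*

*(b) For every $i\in\Gamma$ and $c'>c$, there is a stable residual filter $\Phi'$ of order at most $2n+1$, with $c(\Phi')\le c'$, whose plant has $\delta(i)\le|\Gamma|$.*

**Proof.** (a) Let $\Delta$ be the positive part of $\mathrm{Ric}(P,\tilde C)-P$, and let $Q\triangleq P+\Delta\succeq\mathrm{Ric}(P,\tilde C)$. Since $0\preceq\Delta\preceq Q$, we can write $\Delta=QW^\top WQ$, where $W$ has $|\Gamma_u|-1$ rows. From $W\Delta W^\top\preceq WQW^\top$ we get $WQW^\top\preceq I$. Therefore
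$$(I-QW^\top W)Q(I-QW^\top W)^\top\preceq Q-\Delta=P.\tag{7}$$

Let $[K_1\ K_2]$ be the regression matrix in (6). The filter computes $x$ from the data and, starting from $\hat x(0)=0$, runs
$$\begin{aligned}\varepsilon(k)&=y(k)-(C-\tilde C)x(k)-\tilde C\hat x(k),\\ \bar x(k+1)&=(A+BF)\hat x(k)+K_1\varepsilon(k)+K_2\big(u(k)-F\hat x(k)\big)_{\bar\Gamma_u},\\ \hat x(k+1)&=\bar x(k+1)+QW^\top W\big(x(k+1)-\bar x(k+1)\big).\end{aligned}$$

In the true loop, $\varepsilon=\tilde C\tilde x+e$, where $\tilde x\triangleq x-\hat x$. Moreover, $x(k+1)-\bar x(k+1)$ is the regression residual of (6), evaluated at the independent variables $(\tilde x(k),e(k),d(k))$. If $\mathrm{Cov}\,\tilde x(k)\preceq P$, this residual has covariance at most $Q$, and (7) gives $\mathrm{Cov}\,\tilde x(k+1)\preceq P$. By induction,
$$\mathrm{Cov}\,\varepsilon(k)\preceq R+\tilde CP\tilde C^\top\quad\text{for all }k.$$
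The rational map $(d,e)\mapsto\varepsilon$ thus has a square-summable impulse response and is stable. The map $\zeta\mapsto(d,e)$ is stable because $A-KC$ is Schur. Hence $\Phi$ is stable and $c(\Phi)\le c$.

To find the attack, consider
$$x^a(k+1)=(A-K\tilde C)x^a(k)+Bu^a(k),\qquad x^a(0)=0.$$
Since $W$ has fewer than $|\Gamma_u|$ rows, some nonzero $u^a$ supported in $\Gamma_u$ gives $Wx^a\equiv0$. Put $y^a=(C-\tilde C)x^a$, which is supported in $\Gamma_y$. When the filter is fed $\zeta^a=\mathrm{col}(u^a,y^a)$, induction gives $x=x^a$, $\hat x\equiv0$ and $\varepsilon\equiv0$.

(b) If $\zeta^a_i\not\equiv0$, take $\Phi'=\Phi$. Otherwise choose $j$ with $u_j^a\not\equiv0$ and take $\Phi'=\Phi(I-\lambda qE_{ij})$. This filter annihilates $(I+\lambda qE_{ij})\zeta^a$, which is supported in $\Gamma$ and uses $i$. Since $\Phi$ is stable, $c(\Phi')\to c(\Phi)$ as $\lambda\to0$. ∎

Next, consider the *loop at rest*, meaning the true loop with $x(0)=0$ and $e(0)=0$. For $\theta$ of length $\ell$ and $1\le t\le\ell$, define in this loop
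$$r(t)\triangleq y(t)-\sum_{k=1}^t\theta_ku(t-k),\qquad J_t(\theta)\triangleq\mathsf I\big(d(0);r^{[1,t]}\big).$$

**Lemma 3.** *The sequence $J_t(\theta)$ is nondecreasing, and*
$$\sum_{k=1}^tJ_k(\theta)=\mathsf I\big(d^{[0,t-1]};r^{[1,t]}\big),\qquad J_t(\theta)=\tfrac12\log\det\big(R^{-1}\mathrm{Cov}(r(t)\mid r^{[1,t-1]})\big).$$

**Proof.** Monotonicity follows from the definition. The residual $r(k)$ equals $e(k)$ plus a linear function of $d^{[0,k-1]}$ and $e^{[1,k-1]}$. Thus $(d^{[0,k-1]},r^{[1,k]})$ and $(d^{[0,k-1]},e^{[1,k]})$ determine each other, and both are independent of $d(k)$. By time invariance,
$$\mathsf I\big(d(k);r^{[1,t]}\mid d^{[0,k-1]}\big)=\mathsf I\big(d(k);r^{[k+1,t]}\mid d^{[0,k-1]},e^{[1,k]}\big)=J_{t-k}(\theta).$$
The chain rule gives the first identity. Its right side equals $\frac12\log\det\mathrm{Cov}(r^{[1,t]})-\frac t2\log\det R$. Taking differences in $t$ gives the second. ∎

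**Proposition 4.** *The infimum in (P2) is attained, and*
$$J(\Gamma)=\sup_{\ell\ge1}\ \inf_{\theta\in\Theta_\ell(\Gamma)}J_\ell(\theta).\tag{8}$$
*Moreover, $J(\Gamma)>0$ if and only if $\Gamma$ is secure.*

**Proof.** Denote the right side of (8) by $J_\infty$.

*Step 1: $J_\infty\le J(\Gamma)$.* Take a feasible pair and its filter $\Phi$ from Lemma 2(a). The first $\ell$ Markov parameters $\theta$ of $-\Phi_y^{-1}\Phi_u$ belong to $\Theta_\ell(\Gamma)$. In the loop at rest, $\varepsilon=\Phi_yr$ up to time $\ell$, with $r(0)=0$ and $\Phi_y(0)=I$. Hence
$$\mathrm{Cov}(r(\ell)\mid r^{[1,\ell-1]})\preceq\mathrm{Cov}\,\varepsilon(\ell)\preceq S(\Phi),$$
and Lemma 3 gives $J_\ell(\theta)\le c(\Phi)$.

*Step 2: a monotone sequence of covariances.* For $\ell\ge2$, choose $\theta\in\Theta_\ell(\Gamma)$ with $J_\ell(\theta)\le J_\infty+1/\ell$, and let $v$ be its associated input. Choose $j$ with $v_j(0)\ne0$. Dividing $v$ by the scalar power series $v_j(q)$ preserves the support conditions, so we may assume $v_j(q)=1$.

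Write $\theta(q)=\sum_t\theta_tq^t$. In the loop at rest, put
$$\tilde u\triangleq u-v(q)u_j,\qquad\xi\triangleq Cx-\theta(q)v(q)u_j.$$
Then $\tilde u_j\equiv0$ and $\tilde u_{\bar\Gamma_u}=u_{\bar\Gamma_u}$. Up to time $\ell$, we also have
$$r=\xi+e-\theta(q)\tilde u,\qquad\xi_{\bar\Gamma_y}=C_{\bar\Gamma_y}x.\tag{9}$$

Let $\mathcal G_k$ be generated by $(r^{[1,k-1]},\tilde u^{[0,k-1]})$, and let $P_k\triangleq\mathrm{Cov}(x(k)\mid\mathcal G_k)$. Conditioning additionally on $(d(0),e(1))$ removes their contributions and leaves a copy of the loop at rest, delayed by one step. Therefore
$$P_k=\mathrm{Cov}\big(x(k+1)\mid\mathcal G_{k+1},d(0),e(1)\big)\preceq P_{k+1}\preceq\bar P.$$
Consequently, some $k\in[1,\ell-1]$ satisfies
$$\mathrm{tr}(P_{k+1}-P_k)\le\frac{\mathrm{tr}\,\bar P}{\ell-1}.\tag{10}$$

*Step 3: one step of the recursion.* For this $k$, let $\Pi$ be the covariance of $(x(k),\xi(k))$ given $\mathcal G_k$. Define $\mathrm{Ric}(\Pi)$ as in (6), with $(x,\tilde Cx)$ replaced by $(x,\xi)\sim\mathcal N(0,\Pi)$. This map is continuous, because the terms $e$ and $d$ keep the conditioning variables uniformly nondegenerate.

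By (9), passing from $\mathcal G_k$ to $\mathcal G_{k+1}$ reveals $\xi(k)+e(k)$, the inputs $u_{\bar\Gamma_u}(k)$, and $|\Gamma_u|-1$ further scalars. Hence
$$\mathrm{Ric}(\Pi)-P_{k+1}\succeq0,\qquad\mathrm{rank}\big(\mathrm{Ric}(\Pi)-P_{k+1}\big)<|\Gamma_u|.\tag{11}$$
Since $\mathrm{Cov}(r(k)\mid\mathcal G_k)=R+\Pi_{\xi\xi}$, Lemma 3 gives
$$\tfrac12\log\det(I+R^{-1}\Pi_{\xi\xi})\le J_k(\theta)\le J_\infty+1/\ell.\tag{12}$$

*Step 4: passage to the limit.* By (12) and $P_k\preceq\bar P$, the matrices $\Pi$ stay bounded as $\ell\to\infty$. Let $\Pi^*$ be a limit point, and set $P\triangleq\Pi^*_{xx}$. By (10) and (11), $\mathrm{Ric}(\Pi^*)-P$ is positive semidefinite with rank below $|\Gamma_u|$.

For $(x,\xi)\sim\mathcal N(0,\Pi^*)$, write $\xi=\tilde Cx+\xi'$ with $\xi'$ independent of $x$. By (9), we can take $\tilde C_{\bar\Gamma_y}=C_{\bar\Gamma_y}$. Conditioning also on $\xi'$ shows that $\mathrm{Ric}(P,\tilde C)\preceq\mathrm{Ric}(\Pi^*)$, so $(P,\tilde C)$ is feasible. Its cost is at most $J_\infty$ by (12). Together with Step 1, this proves (8) and attainment.

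*Step 5: positivity.* If $\Gamma$ is vulnerable, the true parameters lie in $\Theta_\ell(\Gamma)$. Their residual $r$ depends only on $e$, so $J(\Gamma)=0$ by (8).

Conversely, let $J(\Gamma)=0$. Attainment and Lemma 2(a) give a filter with $S(\Phi)=R$. Since $\varepsilon(k)-e(k)$ is independent of $e(k)$, we get $\varepsilon=e$ almost surely. The data have full support, so $\Phi$ is the true map $\zeta\mapsto e$. The attack of Lemma 2(a) is therefore an attack on the true plant. ∎

The last ingredient links $J_\ell$ to the evidence, uniformly over unbounded sets of parameters.

**Lemma 5.** *Let $\Theta_\ell$, $\ell\ge1$, be nonempty sets of parameters of length $\ell$, such that truncation maps $\Theta_L$ into $\Theta_\ell$ for $\ell\le L$. If $c<\sup_\ell\inf_{\Theta_\ell}J_\ell$, then for some $L$, almost surely,*
$$\inf_{\theta\in\Theta_L}\log\mathcal E_{N,L}(\theta)\ge cN\quad\text{for all large }N.$$

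**Proof.** Choose $\ell$ with $c_\ell\triangleq\inf_{\Theta_\ell}J_\ell>c$. In the stationary loop, let $\Lambda_\theta\triangleq\mathrm{Cov}(d(0)\mid z_\theta(0))$ and $f\triangleq\mathrm{col}(u^{[0,\ell-1]},y^{[1,\ell]})$. For $L\ge\ell$ and $\theta\in\Theta_L$ with truncation $\theta'$,
$$\Lambda_\theta\preceq\mathrm{Cov}\big(d(0)\mid u^{[-L,-1]},y^{[1-L,0]},\Omega_{\theta'}f\big).$$

The infinite past determines $x(0)$ and $e(0)$, since $A-KC$ is Schur. As $L\to\infty$, the covariance of $(d(0),f)$ given the past window thus tends to its covariance in the loop at rest. There the block of $f$ is positive definite. Matrices with orthonormal rows form a compact set, so the right side above converges uniformly in $\theta'$. Its limit has determinant $e^{-2J_\ell(\theta')}\le e^{-2c_\ell}$. We can therefore fix $L$ with
$$\sup_{\theta\in\Theta_L}\det\Lambda_\theta<e^{-2c}.\tag{13}$$

Let $\Psi_\theta$ be the stationary regression matrix of $d(0)$ on $z_\theta(0)$. The full I/O window has positive definite covariance, and $z_\theta$ is obtained from it by a matrix with orthonormal rows. Hence $\Psi_\theta$ is bounded uniformly in $\theta$. Completing the square gives
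$$\hat\Lambda_\theta\preceq I+(D-\Psi_\theta Z_\theta)(D-\Psi_\theta Z_\theta)^\top+\Psi_\theta\Psi_\theta^\top.$$

Sample covariances in a stable Gaussian loop converge almost surely. Thus, uniformly in $\theta$, we have $\hat\Lambda_\theta/M\preceq\Lambda_\theta+o(1)I$ and $\log\det(I+Z_\theta Z_\theta^\top)=O(\log M)$. Also $\|D\|_F^2/M\to m$, and Stirling's formula gives $\log\kappa_M=\frac{mM}2(\log M-1)+O(\log M)$. Since $\Lambda_\theta\preceq I$, substitution in (3) yields
$$M^{-1}\log\mathcal E_{N,L}(\theta)\ge-\tfrac12\log\big(\det\Lambda_\theta+o(1)\big)-o(1),$$
uniformly in $\theta$. Now apply (13). ∎

We can now prove the main result. Put
$$J_{i,s}\triangleq\min\{J(\Gamma):\ i\in\Gamma,\ |\Gamma|\le s\}.$$
We leave out the case where $i$ is a sensor and $s=1$, since $\delta(i)>1$ then holds for every plant. In all other cases, $J_{i,s}$ is finite.

**Theorem 6.** *Let Assumptions 1–3 hold, and let $1\le s<\underline\delta(i)$. Then $J_{i,s}>0$, and:*

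*(a) The first time $\tau_\alpha$ at which $\rho_N(i)>s$ is almost surely finite, and*
$$\limsup_{\alpha\to0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac1{J_{i,s}}\quad\text{almost surely}.$$

*(b) Let $\tau'_\alpha$ be any rules for "$\delta(i)>s$" that use the same experiment and are $\alpha$-sound on Gaussian plants of order at most $2n+1$. For all $N$ and $\alpha$,*
$$\mathbb P(\tau'_\alpha\le N)\log(1/\alpha)\le(N+1)J_{i,s}+\log2.\tag{14}$$
*For every $\epsilon\in(0,1)$, we also have $\mathbb P\big(\tau'_\alpha\le(1-\epsilon)\log(1/\alpha)/J_{i,s}\big)\to0$ as $\alpha\to0$.*

*In particular, $\tau_\alpha/\log(1/\alpha)\to1/J_{i,s}$ in probability.*

**Proof.** Every $\Gamma\ni i$ with $|\Gamma|\le s$ is secure, so $J_{i,s}>0$ by Proposition 4.

(a) Fix $0<c<J_{i,s}$. Sets without actuators are certified at $N=2$. For each other set, Proposition 4 and Lemma 5 give an $L$ and an almost surely finite $N_0$, neither depending on $\alpha$, such that (4) holds whenever
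$$N\ge\max\{N_0,\ c^{-1}\log(L(L+1)/\alpha)\}.$$
There are finitely many sets. Let $\alpha\to0$ and then $c\uparrow J_{i,s}$.

(b) Fix $c>J_{i,s}$. Lemma 2(b) provides a stable $\Phi$ with $c(\Phi)<c$ whose plant has $\delta(i)\le s$. Give this plant the innovation covariance $S=S(\Phi)$. The log-likelihood ratio of the true plant to it is
$$\mathcal L_N=(N+1)c(\Phi)+\tfrac12\sum_{k=0}^N\big(\varepsilon(k)^\top S^{-1}\varepsilon(k)-e(k)^\top R^{-1}e(k)\big).\tag{15}$$

Since $\mathrm{Cov}\,\varepsilon(k)\preceq S$, we have $\mathbb E\mathcal L_N\le(N+1)c$. Under the alternative, the event $\{\tau'_\alpha\le N\}$ has probability at most $\alpha$. The data processing inequality gives
$$\mathbb P(\tau'_\alpha\le N)\log(1/\alpha)-\log2\le\mathbb E\mathcal L_N.\tag{16}$$
Letting $c\downarrow J_{i,s}$ proves (14).

Finally, $\mathcal L_N/N\to c(\Phi)$ almost surely, and a change of measure gives
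$$\mathbb P(\tau'_\alpha\le N)\le\mathbb P(\mathcal L_N>cN)+\alpha e^{cN}.$$
Take $c<J_{i,s}/(1-\epsilon)$ and $N=\lfloor(1-\epsilon)\log(1/\alpha)/J_{i,s}\rfloor$. Both terms tend to zero. By Theorem 1(a), this bound also applies to $\tau_\alpha$. ∎

Theorems 1 and 6 show that, with probability at least $1-\alpha$, the index $\rho_N(i)$ never exceeds $\underline\delta(i)$ and eventually equals it. To first order, it certifies as fast as any rule that may assume Gaussian noise and an order of at most $2n+1$.

**Remark.** Let $u=d$, $K=0$ and $R=I$. For $G=qG_1$, formula (8) gives the Eckart–Young expression
$$J(\Gamma)=\tfrac12\log\Big(1+\min_{\|v\|=1}\|(G_1)_{\bar\Gamma_y,\Gamma_u}v\|^2\Big).$$
This expression does not extend frequency by frequency. Take $G=q\,\mathrm{diag}(g(q),g(-q))$ with $g=(1-0.8q+0.6q^2)^t$, and let $\Gamma$ consist of the two actuators. Since $|g|^2\le0.8^t$ on the right half of the unit circle, $\sigma_{\min}(G)^2\le0.8^t$ at every frequency. Yet (8) with $\ell=1$ gives $J(\Gamma)\ge\frac12\log2$ for every $t$.

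### 3.4 Optimal Experiments

Theorem 6 concerns a given linear loop. We now allow nonlinear, time-varying and randomized experiments, subject to
$$\mathbb E\sum_{k<N}\|u(k)\|^2\le\beta N\quad\text{for all }N,\tag{17}$$
where $\beta>0$. Let $J^\star$ be the supremum of $J_{i,s}$ over the experiments that satisfy Assumption 3, in some realization of the plant, and have stationary input power at most $\beta$. These experiments satisfy (17).

We use two classical results (Wiener and Masani, 1957; Rosenblatt, 1958). Integrals of densities are taken over the unit circle with normalized measure.

- *Szegő formula.* If a stationary vector process has spectral measure $\mu$, whose absolutely continuous part has density $h$, then $\inf_\Upsilon\log\det\int\Upsilon\,d\mu\,\Upsilon^*=\int\log\det h$. The infimum is over matrix polynomials with $\Upsilon(0)=I$.
- *Fejér–Riesz factorization.* A positive definite matrix trigonometric polynomial equals $\Sigma(q)\Sigma(q)^*$ for a matrix polynomial $\Sigma(q)$ that is invertible on $|q|\le1$.

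**Theorem 7.** *Let Assumption 2 hold with $A$ and $A-KC$ Schur stable, and let $1\le s<\underline\delta(i)$. For each $\alpha$, take any experiment satisfying (17) and any rule $\tau'_\alpha$ for "$\delta(i)>s$" that is $\alpha$-sound on all Gaussian plants. If $\mathbb P(\tau'_\alpha\le N_\alpha)\to1$, then*
$$\liminf_{\alpha\to0}\frac{N_\alpha}{\log(1/\alpha)}\ge\frac1{J^\star}.$$

**Proof.** Otherwise there are $c>J^\star$ and a sequence $\alpha\to0$ along which $\mathbb P(\tau'_\alpha\le N)\to1$ for $N=\lfloor\log(1/\alpha)/c\rfloor$.

The expected periodograms of $\mathrm{col}(u,e)$ on $[0,N]$ have bounded mass. Along a subsequence, they converge weakly to the spectral measure $\mu$ of a stationary Gaussian pair. In this pair, $e$ is white with covariance $R$, the input has power at most $\beta$, and $u(k)$ is uncorrelated with $e(t)$ for $t>k$. Hence $u=X(q)e+v$, where $X$ has square-summable coefficients and $v$ is independent of $e$. Let $h$ and $V$ be the densities of the absolutely continuous parts of $\mu$ and of the spectrum of $v$.

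Take any stable $\Phi$ whose plant has $\delta(i)\le s$. Since $A$ is Schur, $\varepsilon=\tilde\Phi\,\mathrm{col}(u,e)$ for a stable $\tilde\Phi$. Use (15) and (16) with $S=\int\tilde\Phi\,d\mu\,\tilde\Phi^*\succeq R$ in place of $S(\Phi)$. By Parseval's identity, the average second moment of $\varepsilon$ on $[0,N]$ is at most $S+o(1)I$. Hence $2c\le\log\det(R^{-1}S)$.

The same bound holds for $\Upsilon\Phi$, which has the same rest trajectories. The Szegő formula gives
$$2c+\log\det R\le\int\log\det(\tilde\Phi h\tilde\Phi^*).\tag{18}$$

Now let $X'$ and $V'$ be Fejér means of $X$ and $V$. Fix $\gamma\in(0,1)$ and put $\eta=(1-\gamma^2)\beta/m$. Factor $\gamma^2V'+\eta I=\Sigma(q)\Sigma(q)^*$, and consider the experiment
$$u=\gamma X'(q)e+\Sigma(q)d.$$
Its power is at most $\beta$. It satisfies Assumption 3 once finitely many past values of $e$ and $d$ are appended to the state, because $\Sigma(q)^{-1}$ is stable. Let $h'$ be its spectral density of $\mathrm{col}(u,e)$.

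Comparing the factorization
$$h=\begin{bmatrix}I&X\\0&I\end{bmatrix}\begin{bmatrix}V&0\\0&R\end{bmatrix}\begin{bmatrix}I&X\\0&I\end{bmatrix}^*$$
with that of $h'$ gives $h\preceq gh'$, where
$$g\triangleq\gamma^{-2}\Big(1+\frac{\|V-V'\|}{\eta}\Big)\Big(1+\frac{\|(X-\gamma X')R^{1/2}\|}{\sqrt\eta}\Big)^2.$$
The Fejér means converge in $L^2$ and $L^1$, respectively, and $(1-\gamma)/\sqrt\eta\to0$ as $\gamma\to1$. We can therefore arrange that $\frac p2\int\log g<c-J^\star$.

By (18) and Jensen's inequality, $c\le c(\Phi)+\frac p2\int\log g$ for all the filters above, where $c(\Phi)$ now refers to the new experiment. By Lemma 2(b), the infimum of $c(\Phi)$ is at most $J^\star$. This is a contradiction. ∎

By Theorem 6(a), the constant $1/J^\star$ can be approached arbitrarily closely. The experiment that does so depends on the plant. A poor choice slows certification but does not affect its soundness.

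### 3.5 Amplitude-Limited Attacks

In the attacks behind Theorem 1(b), component $i$ carries a vanishing share of the signal. A bound on the attack amplitude removes this obstacle. For an integer $b\ge1$, define $\delta_b(i)$ as in (P0), with the additional constraints
$$\sup_k\|\zeta^a(k)\|_\infty\le b,\qquad|\zeta^a_i(b)|\ge1.\tag{19}$$
The attacker must thus reach unit amplitude on component $i$ in $b$ steps, without exceeding amplitude $b$ anywhere.

Let $\Theta_L(\Gamma,i,b)$ contain those $\theta$ for which some signal $\zeta^a$ supported in $\Gamma$ satisfies (19), $y^a(0)=0$ and $(y^a)^{[1,L]}=T_\theta(u^a)^{[0,L-1]}$. Define $\rho_{N,b}(i)$ by (4) and (P1) with these sets.

**Theorem 8.** *For all sufficiently large $b$, $\delta_b(i)=\delta(i)$. Under Assumption 1, with probability at least $1-\alpha$, $\rho_{N,b}(i)\le\delta_b(i)$ for all $N$, $b$ and $i$. Under Assumptions 1–3, with probability at least $1-\alpha$, each $\rho_{N,b}(i)$ also equals $\delta_b(i)$ for all large $N$.*

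**Proof.** The kernel of a rational matrix has a polynomial basis, so (P0), when feasible, has an optimal attack of finite duration. After scaling and delaying, it satisfies (19) for every large $b$. The second claim follows from (5).

For the third claim, suppose that no attack supported in $\Gamma$ satisfies (19). We must show that $\Gamma$ is eventually certified. This is immediate if some $\Theta_L(\Gamma,i,b)$ is empty. Otherwise, by Lemma 5, it suffices to exclude a sequence $\theta^\ell\in\Theta_\ell(\Gamma,i,b)$ with $J_\ell(\theta^\ell)\to0$.

Given such a sequence, fix $t$ and let $\theta$ be the truncation of $\theta^\ell$ to length $t$. Lemma 3 gives $\mathsf I(d^{[0,t-1]};r^{[1,t]})\to0$. The normalized residual $(I+T_\theta T_\theta^\top)^{-1/2}r^{[1,t]}$ has bounded covariance, so its cross-covariance with the dither tends to zero:
$$(I+T_\theta T_\theta^\top)^{-1/2}(T_G-T_\theta)\,\mathrm{Cov}(u^{[0,t-1]},d^{[0,t-1]})\to0.$$
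The last factor is block triangular with diagonal blocks $\Sigma$, and is thus invertible. Hence $\|T_G-T_\theta\|=o(1+\|T_\theta\|)$, which forces $T_\theta\to T_G$.

By (19), the signals associated with $\theta^\ell$ have a pointwise convergent subsequence. Its limit is a rest trajectory of the true plant that is supported in $\Gamma$ and satisfies (19). This is a contradiction. ∎

The complete ranking is therefore recovered once $b$ is large enough. How large $b$ must be depends on the plant, so this is consistent with Theorem 1(b).

### 3.6 Computation

Condition (4) is a nonconvex problem. We now give a closed-form test that uses a bound on the order to reach the same limit $\underline\delta(i)$. We do not claim that it attains the optimal constant. It combines a Toeplitz rank argument in the spirit of Sain and Massey (1969) with the martingale of Abbasi-Yadkori et al. (2011).

Fix $L$, and keep the nonoverlapping future windows that start at $k=L,2L,\dots$, with $k\le N-L$. Let $\Xi$ have columns $\mathrm{col}(u^{[k,k+L-1]},y^{[k+1,k+L]})$, and let $D^{\mathsf f}$ have columns $d^{[k,k+L-1]}$. Obtain $\Xi_\Gamma$ by deleting the rows of the components in $\Gamma$.

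> **Algorithm 1.** Lower confidence bound on $\delta(i)$
>
> **Input:** $\Xi$, $D^{\mathsf f}$, $L$, $\alpha$, $i$
>
> 1. Set $\lambda_0\leftarrow mL\log\det(I+\Xi\Xi^\top)+2\log(1/\alpha)$.
> 2. For each $\Gamma\subseteq\mathcal I$ containing $i$, in order of increasing size:
>    - Compute the $L$th smallest eigenvalue $\lambda(\Gamma)$ of $D^{\mathsf f}\Xi_\Gamma^\top(I+\Xi_\Gamma\Xi_\Gamma^\top)^{-1}\Xi_\Gamma(D^{\mathsf f})^\top$.
>    - If $\lambda(\Gamma)<\lambda_0$, **return** $|\Gamma|$.
> 3. **Return** $+\infty$.

**Proposition 9.** *Under Assumption 1, for any fixed $L$, with probability at least $1-\alpha$ the output is at most $\underline\delta(i)$ for all $N$ and $i$. If Assumptions 1–3 hold and $L\ge n$, the output is at least $\underline\delta(i)$ whenever $N\ge N_0+c_0\log(1/\alpha)$. Here $c_0$ is a constant, $N_0$ is almost surely finite, and neither depends on $\alpha$.*

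**Proof.** Put $Z=\Omega_G\Xi$. As in Theorem 1(a), the column of $Z$ at time $k$ is $\mathcal F_k$-measurable. Mixing Gaussian likelihood ratios over a standard normal regression matrix gives the martingale
$$\det(I+ZZ^\top)^{-mL/2}\exp\big(\tfrac12\|(I+ZZ^\top)^{-1/2}Z(D^{\mathsf f})^\top\|_F^2\big).$$
Since $\det(I+ZZ^\top)\le\det(I+\Xi\Xi^\top)$, with probability at least $1-\alpha$ the squared norm stays below $\lambda_0$ for all $N$.

Let $T^\Gamma$ be $\mathrm{col}(I,T_G)$ without the rows of the components in $\Gamma$. If $\Gamma$ is vulnerable, the first $L$ shifts of an attack give $L$ independent vectors in $\ker T^\Gamma$. The left kernel of $T^\Gamma$ thus has codimension at most $(m-1)L$.

Each nonzero $\omega$ in this left kernel, padded with zeros, equals $\Omega_G^\top\omega'$ with $\|\omega'\|=\|\omega\|$. Hence
$$\frac{\|D^{\mathsf f}\Xi_\Gamma^\top\omega\|^2}{\omega^\top(I+\Xi_\Gamma\Xi_\Gamma^\top)\omega}=\frac{\|D^{\mathsf f}Z^\top\omega'\|^2}{\omega'^\top(I+ZZ^\top)\omega'}<\lambda_0.$$
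By the Courant–Fischer theorem, at most $(m-1)L$ of the $mL$ eigenvalues reach $\lambda_0$. Thus $\lambda(\Gamma)<\lambda_0$, which proves the first claim.

Now let $\Gamma$ be secure. We claim that $\dim\ker T^\Gamma<L$. This is clear if $\Gamma_u=\emptyset$. Otherwise $C_{\bar\Gamma_y}\ne0$. Map each input in $\ker T^\Gamma$ to the noise-free state $x(L)\in\ker C_{\bar\Gamma_y}$ that it produces from rest. This map is injective, since a nonzero input with $x(L)=0$ would extend by zero to an attack supported in $\Gamma$. Hence $\dim\ker T^\Gamma\le n-1<L$.

The sample cross-covariance of $\Xi_\Gamma$ and $D^{\mathsf f}$ converges to $T^\Gamma$ times an invertible matrix, which has rank above $(m-1)L$. The sample covariance of $\Xi_\Gamma$ has a positive definite limit. Therefore $\lambda(\Gamma)/N$ has a positive limit, while $\lambda_0=O(\log N)+2\log(1/\alpha)$. ∎

Each set is tested in polynomial time. The search over sets remains combinatorial, as it is for the NP-hard model-based index (Milošević et al., 2020).

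## 4. Conclusion

For Gaussian noise in a stable linear loop, data certify exactly the lower bounds up to $\min\{\delta(i),\delta_{\min}+1\}$. As $\alpha\to0$, certifying $\delta(i)>s$ takes $(1+o(1))\log(1/\alpha)/J_{i,s}$ samples. This size is attained by a test that remains sound for all orders and all disturbances independent of the dither. Against amplitude-limited attacks, the full ranking of the components can be recovered.

Three questions remain open: whether the optimal constant can be attained efficiently, whether the best experiment can be learned online, and how much prior knowledge of stability would help.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Al Eryani, Y. (2026). Runtime assurance under measurement attack: Necessary and sufficient observability conditions for learned control in radio access networks. arXiv:2610.00285.

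Anderson, T.W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 20, 46–63.

Campi, M.C., Ko, S., and Weyer, E. (2009). Non-asymptotic confidence regions for model parameters in the presence of unmodelled dynamics. *Automatica*, 45, 2175–2186.

Chatzikiriakos, N., Jamieson, K., and Iannelli, A. (2025). High effort, low gain: Fundamental limits of active learning for linear dynamical systems. arXiv:2509.11907.

Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*, 30, 755–770.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, 16, 1390–1420.

Gracy, S., Milošević, J., and Sandberg, H. (2021). Security index based on perfectly undetectable attacks: Graph-theoretic conditions. *Automatica*, 134, 109925.

Grünwald, P., Henzi, A., and Lardy, T. (2023). Anytime-valid tests of conditional independence under model-X. arXiv:2209.12637.

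Milošević, J., Teixeira, A., Johansson, K.H., and Sandberg, H. (2020). Actuator security indices based on perfect undetectability: Computation, robustness, and sensor placement. *IEEE Trans. Autom. Control*, 65, 3816–3831.

Rosenblatt, M. (1958). A multi-dimensional prediction problem. *Ark. Mat.*, 3, 407–424.

Sain, M.K. and Massey, J.L. (1969). Invertibility of linear time-invariant dynamical systems. *IEEE Trans. Autom. Control*, 14, 141–149.

Sandberg, H., Teixeira, A., and Johansson, K.H. (2010). On security indices for state estimators in power networks. *First Workshop on Secure Control Systems*.

Shinohara, T., Johansson, K.H., and Sandberg, H. (2025). Security index from input/output data: Theory and computation. arXiv:2511.09524.

Szentpéteri, S. and Csáji, B.C. (2023). Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables. arXiv:2301.12537.

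Tanaka, T., Kim, K.K.K., Parrilo, P.A., and Mitter, S.K. (2017). Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Autom. Control*, 62, 1896–1910.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.*, 98, 111–150.
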